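# Refuting Random 3-CNF in Frege Takes Size $\tilde\Omega(n^2)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a Frege refutation of size $S$ over the connectives $\wedge,\vee,\neg,\to$ yields a sum-of-squares refutation of degree $O(\sqrt S\log^2 S)$. The exponent $1/2$ is optimal. It follows that a random 3-CNF with $O(n)$ clauses requires Frege refutations of size $\Omega(n^2/\log^4 n)$, and that the Frege complexity of Tseitin formulas on expanders is $n^2$ up to polylogarithmic factors. To our knowledge these are the first $n^{1+\Omega(1)}$ lower bounds for refuting $O(n)$ clauses of constant width in Frege, with no restriction on depth. We also obtain a $2^{\tilde O(\sqrt S)}$-time algorithm which distinguishes formulas having Frege proofs of size $S$ from non-tautologies.

## 1 Introduction

### 1.1 Low-Degree Polynomials for Boolean Formulas

Klivans and Servedio [13] proved that polynomial-size DNF, and read-once formulas of constant depth, are signs of polynomials of sublinear degree. Linear programming then learns these classes in subexponential time. O'Donnell and Servedio [16] obtained degree $\tilde O(\sqrt L)$ for constant-depth formulas with $L$ leaves. Quantum algorithms later removed the restriction on depth [8, 2, 20]: every formula over $\{\wedge,\vee,\neg\}$ with $L$ leaves is approximated pointwise by a polynomial of degree $O(\sqrt L)$.

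Such a theorem gives an algorithm, since one can optimize over low-degree polynomials. It also gives lower bounds, since a function of high degree cannot have a small formula. In this paper we prove the corresponding theorem for *proofs*, and draw both kinds of consequence.

### 1.2 Lower Bounds for Frege Proofs

Frege systems [7] are the textbook calculi for propositional logic. Proving that they require long proofs is a central problem of proof complexity. The best known size bounds are quadratic [6, 14]. They rest on the observation that a proof may have to write out every subformula of the tautology, so they apply to deeply nested tautologies. For refuting $O(n)$ short clauses this argument gives only a linear bound. In particular, Khrapchenko's 1971 quadratic lower bound for parity formulas [12] has had no counterpart for refuting systems of parity constraints.

Much more is known when the lines have constant depth [17, 15], including tradeoffs between the number of lines and their size [18]. Random 3-CNFs have resisted even there. The best bound we know of, due to Gryaznov and Talebanfard [10], is $n^{1+\epsilon}$ steps for some $\epsilon>0$ depending on the depth.

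### 1.3 A New Approach: Frege Lower Bounds via Sums of Squares

Random 3-CNFs require sum-of-squares refutations of degree $\Omega(n)$ [9, 21]. We show that a Frege refutation of substantially subquadratic size would give one of smaller degree. Conversions from size to degree or width are known for resolution [4] and for sum-of-squares itself [3]. Potechin [19] used Chebyshev polynomials to obtain a square-root saving in degree for the ordering principle.

It is not enough to replace each line by a pointwise approximation. The conjunction of all the clauses of an unsatisfiable CNF is approximated by the zero polynomial, but this fact may have no low-degree proof. We need polynomials which follow the *syntax* of a formula, together with low-degree certificates that they nearly obey the truth tables. They play the role that $k$-evaluations play in constant depth [17, 15].

We obtain these polynomials by truncating power series. The recursion defining the series comes from quantum formula evaluation [8, 2]. It computes the conductance of a series-parallel network, a viewpoint developed in [11]. We bound the coefficients through a decomposition of the kind introduced by Agler [1]. Our main technical contribution is an explicit identity (equation (2) below) which certifies that the series is nearly Boolean, at any depth, and a way to transfer such identities to low degree.

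### 1.4 Our Results

Fix a Frege system over $\{\wedge,\vee,\neg,\to\}$ and a constant $k$. Write $\deg(F)$ for the sum-of-squares degree of an unsatisfiable $k$-CNF $F$. We begin with tree-like proofs.

**Theorem 1** *If $F$ has a tree-like Frege refutation with at most $N$ lines, each of size at most $L$, where $N,L\ge2$, then $\deg(F)=O(\sqrt L\log L\log N)$.*

From this we derive our main result.

**Theorem 2** *If $F$ has a Frege refutation of size $S\geq 2$, then $\deg(F)=O(\sqrt S\log^2S)$.*

**Theorem 3** *Let $F$ be a Tseitin formula on an $n$-vertex constant-degree expander, or a random 3-CNF with $n$ variables and $Cn$ clauses for a constant $C\ge6$. Then, with high probability in the random case:*

- *every Frege refutation of $F$ has size $\Omega(n^2/\log^4n)$;*
- *every tree-like Frege refutation of $F$ with lines of size at most $L$ has $2^{\Omega(n/(\sqrt L\log L))}$ lines.*

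Thus tree-like refutations whose lines have size $n^{2-\Omega(1)}$ need $2^{n^{\Omega(1)}}$ lines. The next theorem shows that Theorem 2, and the size bound for Tseitin formulas, are tight up to polylogarithmic factors.

**Theorem 4** *The CNF encoding of any unsatisfiable system of $M$ linear equations modulo 2, each in at most $k$ variables, has a Frege refutation of size $O(M^2)$.*

Finally, as in learning theory, the degree bound gives an algorithm.

**Theorem 5** *There is an algorithm which, given a formula $\tau$ and a number $S$, accepts if $\tau$ has a Frege proof of size at most $S$ and rejects if $\tau$ is not a tautology. Its running time is $2^{O(\sqrt S\log^3S)}$ times a polynomial in the input length.*

## 2 Preliminaries

### 2.1 Formulas and Frege Systems

A *formula* is a tree built from variables and the constants $0,1$ using $\neg$ and binary $\vee$. Its *size* $|\phi|$ is its number of leaves, which is at most its number of symbols. We read $\alpha\wedge\beta$ as $\neg(\neg\alpha\vee\neg\beta)$ and $\alpha\to\beta$ as $\neg\alpha\vee\beta$. This does not change sizes.

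A *rule* $\Theta_1,\dots,\Theta_h\,/\,\Theta_0$, with $h\ge0$, consists of formulas in schematic letters. It is *sound* if every assignment satisfying the premises satisfies $\Theta_0$. An instance is obtained by substituting formulas for the letters. A *Frege system* is a finite, implicationally complete set of sound rules. Only Theorem 4 uses completeness.

A *derivation* is a sequence of formulas, called lines, each of which is a hypothesis or follows from earlier lines by an instance of a rule. Its size is the sum of the sizes of its lines. It is *tree-like* if each line is used as a premise at most once. A *proof* is a derivation without hypotheses. A *refutation* of $F$ is a derivation of $0$ from the clauses of $F$. Implied constants may depend on the rules and on $k$.

### 2.2 Sum-of-squares background

We identify a real function on $\{0,1\}^n$ with its multilinear polynomial. A *pseudoexpectation of degree $2d$* is a linear functional $E$ on functions of degree at most $2d$ such that $E[1]=1$ and $E[p^2]\ge0$ whenever $\deg p\le d$. These conditions imply $E[pq]^2\le E[p^2]E[q^2]$ for $p,q$ of degree at most $d$.

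Let $T_C$ be the indicator that the clause $C$ is false. We say that $E$ *satisfies* $F$ if $E[T_C]=0$ for every clause $C$ of $F$. We define $\deg(F)$ as the least $2d\ge 2k$ for which no pseudoexpectation of degree $2d$ satisfies $F$. One often requires $E[T_Cq]=0$ for low-degree $q$ as well. Our upper bounds then hold a fortiori.

### 2.3 The Grigoriev–Schoenebeck Lower Bound

The Tseitin formula of a graph has a variable for each edge. For each vertex it has clauses prescribing the parity of the incident edges, and the prescribed parities have odd sum.

**Theorem 6 (Grigoriev [9], Schoenebeck [21])** *Tseitin formulas on $n$-vertex constant-degree expanders are satisfied by pseudoexpectations of degree $\Omega(n)$. For each constant $C$, the same holds with high probability for a random 3-CNF with $n$ variables and $Cn$ clauses.*

For $C\ge6$ the random formula is unsatisfiable with high probability, since $2(7/8)^6<1$. Theorem 3 is immediate from Theorems 1, 2 and 6.

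## 3 A Nearly Optimal Bound for Simulating Frege by Sums of Squares

Throughout this section all formulas have size at most $L$. We set
$$\delta=2^{-8},\qquad \rho=1-\delta/\sqrt L,\qquad r=\sqrt\rho,$$
so that $1-r\ge\delta/(2\sqrt L)$.

### 3.1 Certified Inequalities for Power Series

A *series* is a formal power series $f=\sum_{j\ge0}f_jz^j$ in which $f_j$ is a function on $\{0,1\}^n$ of degree at most $j$. Series form a ring. The coefficient $f_0$ is a real number, and if it is nonzero then $1/f$ is again a series.

For $\deg p\le j$, let $\|p\|_j$ be the infimum of those $A>0$ for which $A^2-p^2$ is a sum of squares of functions of degree at most $j$. The identities
$$A^2B^2-p^2q^2=B^2(A^2-p^2)+p^2(B^2-q^2),$$
$$(A+B)^2-(p+q)^2=\tfrac{A+B}{A}(A^2-p^2)+\tfrac{A+B}{B}(B^2-q^2)+\tfrac{1}{AB}(Bp-Aq)^2$$
show that $\|pq\|_{i+j}\le\|p\|_i\|q\|_j$ and $\|p+q\|_j\le\|p\|_j+\|q\|_j$. Hence
$$\|f\|=\sum_{j\ge0}r^j\|f_j\|_j$$
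is subadditive and submultiplicative on series.

A *certificate* for $f$ is an identity of formal series
$$f=\sum_i g_i^2+(z-\rho)h$$
with finitely many $g_i$. Its *cost* is $\sum_i\|g_i\|^2+2\|h\|$. Since $\|z-\rho\|\le2$, the cost is at least $\|f\|$. If $f$ and $f'$ have certificates of costs $B$ and $B'$, then adding and multiplying them gives certificates for $f+f'$ and $ff'$ of costs at most $B+B'$ and $BB'$.

We write $f\succeq g$, or $g\preceq f$, *at cost $B$* if $f-g$ has a certificate of cost at most $B$. Such inequalities can be added, chained, and multiplied by series which are $\succeq0$. The bound on the cost is what gives them content, as the next lemma shows.

Given a pseudoexpectation $E$ of degree $2d$, define the linear functional
$$\Lambda(f)=\sum_{j=0}^d\rho^jE[f_j].$$
Note that $\Lambda(1)=1$.

**Lemma 7** *If $f\succeq0$ at cost $B$, then $\Lambda(f)\ge-Br^d$.*

**Proof:** For $j\le d$ we have $E[p^2]\le\|p\|_j^2$. For any series $g$,
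$$\Lambda(g^2)=E\Big[\Big(\sum_{j\le d}\rho^jg_j\Big)^2\Big]-\sum_{\substack{i,j\le d\\ i+j>d}}\rho^{i+j}E[g_ig_j].$$
The first term is nonnegative. In the last sum, $\rho^{i+j}\le r^dr^{i+j}$ and $|E[g_ig_j]|\le\|g_i\|_i\|g_j\|_j$. Thus $\Lambda(g^2)\ge-r^d\|g\|^2$. Also, $\Lambda((z-\rho)h)$ telescopes to $-\rho^{d+1}E[h_d]$, whose absolute value is at most $r^d\|h\|$. ■

### 3.2 From Formulas to Power Series

We attach a series $\sigma_\phi$ to each formula $\phi$, and a series $a_{\phi,e}$ to each leaf $e$ of $\phi$. Different occurrences of a variable count as different leaves.

- If $\phi$ is a variable or a constant, let $\chi=2\phi-1$, so that $\chi^2=1$. Put
$$\sigma_\phi=\frac{1+z\chi}{1-z\chi},\qquad a_{\phi,e}=\frac1{1-z\chi}.$$
- If $\phi=\neg\alpha$, put $\sigma_\phi=1/\sigma_\alpha$ and $a_{\phi,e}=a_{\alpha,e}/\sigma_\alpha$.
- If $\phi=\alpha\vee\beta$, let $w_\alpha=\sqrt{|\alpha|/|\phi|}$ and $w_\beta=\sqrt{|\beta|/|\phi|}$, and put
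$$\sigma_\phi=w_\alpha\sigma_\alpha+w_\beta\sigma_\beta.$$
Put $a_{\phi,e}=\sqrt{w_\alpha}\,a_{\alpha,e}$ for leaves of $\alpha$, and $a_{\phi,e}=\sqrt{w_\beta}\,a_{\beta,e}$ for leaves of $\beta$.

By induction the constant term of $\sigma_\phi$ lies between $|\phi|^{-1/2}$ and $|\phi|^{1/2}$, so the inverses exist. The intent is that at $z=\rho$ the value of $\sigma_\phi$ is large when $\phi$ is true and small when $\phi$ is false.

Let
$$\mu=\frac{1-z^2}{2(1+z^2)},\qquad s_{\phi,e}=\sum_\beta\sqrt{|\beta|}\,\sigma_\beta .$$
The sum has one term for each $\vee$-node on the path from the root of $\phi$ to $e$, and $\beta$ is the child of that node which is off the path.

**Lemma 8** *Let $y$ be a second formal variable. Every formula $\phi$ satisfies*
$$\sigma_\phi(z)+\sigma_\phi(y)=2(1-zy)\sum_ea_{\phi,e}(z)\,a_{\phi,e}(y), \tag{1}$$
$$\mu\sqrt{|\phi|}\,(1+\sigma_\phi^2)-\sigma_\phi=\mu\,(1-z^2)\sum_ea_{\phi,e}^2\,s_{\phi,e}. \tag{2}$$

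**Proof:** We prove (1) by induction. For a leaf it follows from
$$(1+z\chi)(1-y\chi)+(1+y\chi)(1-z\chi)=2(1-zy).$$
For $\neg\alpha$, divide the identity for $\alpha$ by $\sigma_\alpha(z)\sigma_\alpha(y)$. For $\alpha\vee\beta$, add the two identities with weights $w_\alpha$ and $w_\beta$. Setting $y=z$ in (1) gives
$$\sigma_\phi=(1-z^2)\sum_ea_{\phi,e}^2. \tag{3}$$

Let $Q_\phi$ be the left side of (2). For a leaf we have $\sigma_\phi+1/\sigma_\phi=1/\mu$, so both sides of (2) vanish. Negating a formula divides both sides by the square of its series $\sigma$.

Now let $\phi=\alpha\vee\beta$. We have $w_\alpha^2+w_\beta^2=1$ and $w_\alpha\sqrt{|\alpha|}=w_\alpha^2\sqrt{|\phi|}$, and likewise for $\beta$. Therefore
$$w_\alpha Q_\alpha+w_\beta Q_\beta=\mu\sqrt{|\phi|}\,\big(1+w_\alpha^2\sigma_\alpha^2+w_\beta^2\sigma_\beta^2\big)-\sigma_\phi .$$
This is $Q_\phi$ minus the cross term $2\mu\sqrt{|\phi|}\,w_\alpha w_\beta\sigma_\alpha\sigma_\beta$. Splitting that term in half,
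$$Q_\phi=w_\alpha\Big(Q_\alpha+\mu\,\sigma_\alpha\sqrt{|\beta|}\,\sigma_\beta\Big)+w_\beta\Big(Q_\beta+\mu\,\sigma_\beta\sqrt{|\alpha|}\,\sigma_\alpha\Big).$$
By induction and by (3) for $\alpha$, the first summand is
$$\mu(1-z^2)\sum_{e\in\alpha}w_\alpha a_{\alpha,e}^2\big(s_{\alpha,e}+\sqrt{|\beta|}\,\sigma_\beta\big).$$
This is the contribution of the leaves of $\alpha$ to the right side of (2). The second summand is the contribution of the leaves of $\beta$. ■

We now define approximate truth values
$$u_\phi=\frac{\sigma_\phi}{1+\sigma_\phi},\qquad \bar u_\phi=1-u_\phi=\frac1{1+\sigma_\phi}.$$
Then $u_{\neg\phi}=\bar u_\phi$, and $u_\phi=(1+z\chi)/2$ for a leaf. Let $t$ be the value of $\mu$ at $z=\rho$. We have $0<t\le1-\rho=\delta/\sqrt L$.

**Lemma 9** *The following hold at cost $L^{O(1)}$.*

*(a) $\sigma_\phi\succeq0$, $u_\phi\succeq0$ and $\bar u_\phi\succeq0$.*

*(b) $u_\phi\bar u_\phi\preceq t\sqrt{|\phi|}\le\delta$.*

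*(c) If $\phi=\alpha\vee\beta$, then $u_\alpha\bar u_\phi\preceq2\delta$ and $u_\beta\bar u_\phi\preceq2\delta$.*

*(d) If $\phi=\alpha\vee\beta$, then $u_\phi\bar u_\alpha\bar u_\beta\preceq2\delta$.*

**Proof:** In (a) and (b) we drop the subscript $\phi$, and numerical subscripts denote coefficients.

(a) Add the coefficients of $z^iy^i$ in (1) for $i=0,\dots,j$. The right side telescopes, and we get
$$\sum_e a_{e,j}^2=\sigma_0\le\sqrt L .$$
Each $a_{e,j}$ has degree at most $j$, so this identity shows that $\|a_{e,j}\|_j\le L^{1/4}$. Hence $\|a_e\|\le L^{1/4}/(1-r)=L^{O(1)}$. We have $1-z^2=(1-\rho^2)-(z-\rho)(z+\rho)\succeq0$ at constant cost. By (3), $\sigma\succeq0$ at cost $L^{O(1)}$.

Next multiply (1) by $\bar u(z)\bar u(y)$, and write $b_e=\bar u\,a_e$:
$$\bar u(z)+\bar u(y)-2\bar u(z)\bar u(y)=2(1-zy)\sum_eb_e(z)b_e(y).$$
Adding the same coefficients gives
$$\sum_{i\le j}\bar u_i^2+\sum_eb_{e,j}^2=\bar u_0\le1 .$$
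So $\|\bar u_j\|_j\le1$ and $\|\bar u\|\le1/(1-r)$. Thus $\bar u=\bar u^2(1+\sigma)$ and $u=\sigma\bar u$ are $\succeq0$ at cost $L^{O(1)}$.

(b) We have
$$\mu-t=-(z-\rho)\,\frac{z+\rho}{(1+z^2)(1+\rho^2)},$$
and the fraction has norm $O(\sqrt L)$. Hence $\mu\succeq0$ and $t-\mu\succeq0$ at cost $O(\sqrt L)$. Each $s_e$ has at most $L$ terms, each with coefficient at most $\sqrt L$. So (2) and (a) give $Q\succeq0$ at cost $L^{O(1)}$. The claim follows from
$$t\sqrt{|\phi|}-u\bar u=\bar u^2Q+\sqrt{|\phi|}\,\big((t-\mu)(u^2+\bar u^2)+2t\,u\bar u\big).$$

Parts (c) and (d) use a constant number of further operations. By (a), we may drop a factor $u$ or $\bar u$ from a product of such factors when seeking an upper bound.

(c) The definition of $\sigma_\phi$ gives
$$u_\phi\bar u_\alpha-w_\alpha u_\alpha\bar u_\phi=w_\beta\sigma_\beta\,\bar u_\phi\bar u_\alpha\succeq0 .$$
Multiply by $u_\alpha/w_\alpha$, noting that $1/w_\alpha\le\sqrt L$, and apply (b) to $\alpha$:
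$$u_\alpha^2\bar u_\phi\preceq u_\alpha\bar u_\alpha/w_\alpha\preceq t\sqrt{|\alpha|}/w_\alpha=t\sqrt{|\phi|}\le\delta .$$
Adding $u_\alpha\bar u_\alpha\bar u_\phi\preceq\delta$ proves the claim for $\alpha$. The claim for $\beta$ is symmetric.

(d) Similarly,
$$u_\phi\bar u_\alpha\bar u_\beta=\bar u_\phi\,(w_\alpha u_\alpha\bar u_\beta+w_\beta\bar u_\alpha u_\beta)\preceq\bar u_\phi(u_\alpha+\bar u_\alpha)=\bar u_\phi .$$
Multiplying by $u_\phi$ gives $u_\phi^2\bar u_\alpha\bar u_\beta\preceq\delta$. Now add $u_\phi\bar u_\phi\bar u_\alpha\bar u_\beta\preceq\delta$. ■

We reduce the error by a majority vote. For an integer $m\ge1$, put $\epsilon=2^{-m}$ and
$$P_\phi=\sum_{i=m}^{2m-1}\binom{2m-1}{i}u_\phi^i\,\bar u_\phi^{\,2m-1-i},\qquad \bar P_\phi=1-P_\phi .$$
By the binomial theorem, $\bar P_\phi$ is the same expression with $u_\phi$ and $\bar u_\phi$ exchanged. In particular $P_{\neg\phi}=\bar P_\phi$. We write $P_{\mathbf 0}$ and $P_{\mathbf 1}$ for the series of the two constants.

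**Lemma 10** *At cost $L^{O(m)}$ we have $P_\phi\succeq0$ and $\bar P_\phi\succeq0$, and each of the following series is $\preceq\epsilon$:*
$$P_\phi\bar P_\phi,\qquad P_\alpha\bar P_{\alpha\vee\beta},\qquad P_\beta\bar P_{\alpha\vee\beta},\qquad P_{\alpha\vee\beta}\bar P_\alpha\bar P_\beta,\qquad P_{\mathbf 0},\qquad\bar P_{\mathbf 1}.$$

**Proof:** Dropping factors gives $0\preceq P_\phi\preceq(4u_\phi)^m$ and $0\preceq\bar P_\phi\preceq(4\bar u_\phi)^m$. By Lemma 9, each of the first four series is therefore $\preceq(4^3\cdot2\delta)^m=\epsilon$. For the last two, use $u_{\mathbf 0}=\bar u_{\mathbf 1}=(1-z)/2\preceq(1-\rho)/2\le\delta$. Each certificate is a sum of $2^{O(m)}$ products of $O(m)$ certificates of cost $L^{O(1)}$. ■

### 3.3 Low-Degree Refutations from Proofs with Small Lines

We next show that a sound rule obeys a union bound.

**Lemma 11** *If $\phi_1,\dots,\phi_h\,/\,\phi_0$ is an instance of a fixed sound rule, then at cost $L^{O(m)}$,*
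$$\bar P_{\phi_0}\preceq\bar P_{\phi_1}+\dots+\bar P_{\phi_h}+O(\epsilon).$$

**Proof:** Let $V$ be the disjoint union of the node sets of the schematic formulas $\Theta_0,\dots,\Theta_h$, so $|V|=O(1)$. Under the substitution, each node $v$ becomes a formula $\phi_v$ of size at most $L$. For a labeling $b\in\{0,1\}^V$, put
$$W_b=\prod_{v:\,b_v=1}P_{\phi_v}\prod_{v:\,b_v=0}\bar P_{\phi_v}\succeq0 .$$
Since $P+\bar P=1$, the sum of $W_b$ over all extensions of a partial labeling equals the corresponding product over the labeled nodes.

Call the following partial labelings *defects*:

- two leaves with the same letter and different labels;
- a constant leaf with the wrong label;
- a $\neg$-node with the same label as its child;
- a $\vee$-node labeled 0 with a child labeled 1;
- a $\vee$-node labeled 1 with both children labeled 0.

There are $O(1)$ defects, and by Lemma 10 the product belonging to each is $\preceq\epsilon$.

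A labeling without defects is the evaluation of $\Theta_0,\dots,\Theta_h$ under some assignment to the letters. Let $b^{(i)}$ be the label of the root of $\Theta_i$. By soundness, every labeling satisfies
$$[b^{(0)}=0]\le\sum_{i=1}^h[b^{(i)}=0]+(\text{number of defects in }b).$$
Multiply by $W_b$ and sum over $b$. ■

By Lemma 7, we can choose $d=O(m\sqrt L\log L)$, with $d\ge2km$, so that every inequality of cost $L^{O(m)}$ used in this section holds under $\Lambda$ with additive error at most $\epsilon$. Fix such a $d$, and let $E$ be any pseudoexpectation of degree $2d$.

**Lemma 12** *Every clause $C$ of width at most $k$ satisfies $\Lambda(\bar P_C)\le E[T_C]+O(\epsilon)$.*

**Proof:** For $\phi=\alpha\vee\beta$, Lemma 10 gives
$$\bar P_\phi=\bar P_\phi\,(P_\alpha+\bar P_\alpha P_\beta+\bar P_\alpha\bar P_\beta)\preceq2\epsilon+\bar P_\alpha\bar P_\beta .$$
Applying this at most $k-1$ times, we obtain $\bar P_C\preceq\prod_{\ell\in C}\bar P_\ell+2k\epsilon$ at cost $L^{O(m)}$.

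The product over the literals $\ell$ is a polynomial in $z$ of degree at most $2km\le d$. Its image under $\Lambda$ is therefore $E[g]$, where $g$ is its value at $z=\rho$. The function $g$ depends only on the variables of $C$ and takes values in $[0,1]$. If some literal of $C$ is true, its factor is at most $(2(1-\rho))^m\le\epsilon$. Thus $T_C+\epsilon-g$ is a nonnegative function of at most $k$ variables. It is the square of a function of degree at most $k$, and so $E[g]\le E[T_C]+\epsilon$. ■

**Proof of Theorem 1:** Choose a constant $c\ge2$ so that the error in Lemma 12, and the error in Lemma 11 after applying $\Lambda$, are at most $c\epsilon$. Take $m=\lceil\log_2(4cN)\rceil$. Then $d=O(\sqrt L\log L\log N)$.

Consider a tree-like derivation of a formula $\phi$ with at most $N$ lines, and discard the lines which do not lead to $\phi$. Let the hypothesis lines be the clauses $C_1,\dots,C_q$, listed with repetition. Add the inequalities of Lemmas 11 and 12 over all lines. Every line except the last is a premise exactly once, so the sum telescopes to
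$$\Lambda(\bar P_\phi)\le\sum_{i=1}^qE[T_{C_i}]+\tfrac14 . \tag{4}$$
Suppose that $\phi$ is the constant $0$ and that $E$ satisfies $F$. The right side of (4) is then $1/4$. By Lemma 10 the left side is at least $1-2\epsilon\ge7/8$. So no pseudoexpectation of degree $2d$ satisfies $F$. ■

### 3.4 A Nearly Optimal Bound for General Frege Proofs

The standard way to make a Frege proof tree-like, due to Krajíček (see [14]), increases its total size polynomially. However, each *line* of the new proof has size only $O(S)$, and this is what Theorem 1 needs.

**Proof of Theorem 2:** Let the lines be $\phi_1,\dots,\phi_N$, where $N\le S$. Put $\Psi_0=1$ and $\Psi_i=\Psi_{i-1}\wedge\phi_i$. Add to the system the sound rules
$$/\,1,\qquad p,q\,/\,p\wedge q,\qquad p\wedge q\,/\,q,\qquad /\,(p\wedge q)\to q,\qquad p\to s\,/\,(p\wedge q)\to s .$$
For each original rule, also add the following rule, in which $p$ is a new letter:
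$$p,\ p\to\Theta_1,\ \dots,\ p\to\Theta_h\ \ /\ \ p\wedge\Theta_0 .$$

For $j\le i$, the formula $\Psi_i\to\phi_j$ has a tree-like proof with at most $N$ lines. So we can derive $\Psi_i$ from a single copy of $\Psi_{i-1}$ with $O(N)$ further lines. If $\phi_i$ is a hypothesis, we conjoin it. Otherwise we prove $\Psi_{i-1}\to\phi_j$ afresh for each premise $\phi_j$ and apply the new rule. Finally $\Psi_N$ yields $\phi_N$.

This is a tree-like derivation with $O(S^2)$ lines, each of size at most $2S+1$. Theorem 1 applies to the enlarged system and gives $\deg(F)=O(\sqrt S\log^2S)$. ■

**Remark:** The same bound holds if $S$ is the size of a proof of the tautology $\neg F$, however $F$ is bracketed. Make the proof tree-like as above, derive $F$ from its clauses, and infer $0$.

## 4 Discussion

The series $P_\tau$ depends only on $\tau$ and on the parameters, so it can be computed without knowing a proof of $\tau$. This is the basis of our algorithm.

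**Proof of Theorem 5:** Reject if $|\tau|>S$. Otherwise $\tau$ has $n\le S$ variables, and any other variables in a proof can be replaced by constants. Take $L=2S+1$, and take $m$ and $d=O(\sqrt S\log^2S)$ as in the proof of Theorem 2. Let
$$p=\sum_{j\le d}\rho^j(\bar P_\tau)_j .$$
If $\tau$ has a proof of size at most $S$, then (4) gives $E[p]\le1/4$ for every pseudoexpectation $E$ of degree $2d$.

Suppose instead that $x$ falsifies $\tau$. Since $|f_j(x)|\le\|f_j\|_j$, evaluation at $x$ and $z=\rho$ is a ring homomorphism on series of finite norm. Let $R=(1+\rho)/(1-\rho)\ge\sqrt L/\delta$. By induction on $\phi$, the value of $\sigma_\phi$ is positive, is at least $R/\sqrt{|\phi|}$ if $\phi$ is true at $x$, and is at most $\sqrt{|\phi|}/R$ if $\phi$ is false. So $u_\tau$ has value at most $\delta$, and $\bar P_\tau$ has value at least $1-\epsilon$. Truncation changes this value by at most $r^d\|\bar P_\tau\|\le\epsilon$. Hence $p(x)\ge7/8$, and evaluation at $x$ is a pseudoexpectation.

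It therefore suffices to compute $\max_EE[p]$ to within $1/8$. The coefficients of $p$ can be found to accuracy $S^{-O(d)}$ in time $S^{O(d)}$ by arithmetic modulo $z^{d+1}$. The maximization is a semidefinite program of size $S^{O(d)}$. In Fourier coordinates its feasible set lies in a cube of side 2 and contains a ball of radius $S^{-O(d)}$ about the uniform distribution. The ellipsoid method solves it in time $S^{O(d)}=2^{O(\sqrt S\log^3S)}$. ■

Because Theorem 1 tolerates exponentially many lines, it also handles a limited amount of extension. An *extended Frege* refutation may use hypotheses $(v_i\to\psi_i)\wedge(\psi_i\to v_i)$. Here $v_i$ is a new variable, and $\psi_i$ is a formula in the original variables and $v_1,\dots,v_{i-1}$.

**Corollary 13** *If $F$ has an extended Frege refutation of size $S$ with $e$ extension variables, then $\deg(F)=O(\sqrt S\log S\,(e+\log S))$.*

**Proof:** For bit strings $b$ of length at most $e$, define formulas $G_b$ of size $O(S)$ as follows. For the empty string let $G_b=1$. If $b$ has length $i-1$, let
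$$G_{b1}=G_b\wedge\psi_i(x,b),\qquad G_{b0}=G_b\wedge\neg\psi_i(x,b).$$

Make the refutation tree-like as in Theorem 2. For each $b\in\{0,1\}^e$, substitute $b$ for the extension variables and replace each line $\phi$ by $G_b\to\phi$. With finitely many additional sound rules the inferences remain valid, and $G_b\to C$ follows from the clause $C$. Each transformed extension hypothesis has a tree-like proof with $O(e)$ lines, which extracts the relevant conjunct of $G_b$. We have thus derived $G_b\to0$ for every $b\in\{0,1\}^e$.

Now repeatedly infer $G_b\to0$ from $G_{b0}\to0$ and $G_{b1}\to0$, and finally infer $0$. This tree-like refutation has $2^eS^{O(1)}$ lines of size $O(S)$, and Theorem 1 applies. ■

In particular, the formulas of Theorem 3 require size $n^{1+\Omega(1)}$ even when $n^{1/2-\Omega(1)}$ extension variables are allowed.

## 5 Quadratic-Size Refutations of Linear Systems

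In this section $\oplus$ and $\leftrightarrow$ abbreviate their usual expressions in $\wedge,\vee,\neg$. Let $y$ be a list of $N$ variables and constants, where $N$ is a power of two. We write $\mathrm{PAR}(y)$ for its balanced parity formula, which has size $N^2$. By completeness, any fixed sound rule can be simulated in size linear in the size of its instance. We will use repeatedly that the recurrence $T(N)\le2T(N/2)+O(N^2)$ gives $T(N)=O(N^2)$.

**Lemma 14** *If $y'$ is a permutation of $y$, then $\mathrm{PAR}(y)\leftrightarrow\mathrm{PAR}(y')$ has a Frege proof of size $O(N^2)$.*

**Proof:** First suppose that $y'$ arises by swapping some of the pairs $(y_{2i-1},y_{2i})$. The equivalence follows by one fixed rule from the equivalences for the two halves, so the recurrence applies.

The recurrence also applies to
$$\mathrm{PAR}(y)\leftrightarrow\big(\mathrm{PAR}(y_1,y_3,\dots)\oplus\mathrm{PAR}(y_2,y_4,\dots)\big).$$
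Indeed, this follows from its versions for the two halves, because $(a\oplus b)\oplus(c\oplus d)$ is equivalent to $(a\oplus c)\oplus(b\oplus d)$.

Every permutation factors into three steps, as in the Beneš network [5]: swaps within pairs, separate permutations of the odd and the even positions, and swaps within pairs again. The outer steps cost $O(N^2)$. The middle step costs $O(N^2)$ plus two instances of the lemma for $N/2$. ■

**Proof of Theorem 4:** Some subset of the equations sums to $0=1$. Write each equation in this subset as a block listing its variables and its right-hand side, padded with zeros to a fixed power-of-two length. Concatenate these blocks, and add zero blocks, to get a list $y$ whose length $N=O(M)$ is a power of two.

The clauses imply, in constant size per block, that each block has parity $0$. Working up the tree, we derive $\neg\mathrm{PAR}(y)$ in size $O(N^2)$.

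In $y$ every variable occurs an even number of times, and the constant $1$ occurs an odd number of times. So some permutation $y'$ of $y$ consists of pairs of equal entries and one pair $(0,1)$. Working up the tree proves $\mathrm{PAR}(y')$ in size $O(N^2)$. Lemma 14 now gives a contradiction. ■

## 6 Future Work

Our lower bounds are polynomial. Since sum-of-squares degree never exceeds $O(n)$, Theorem 2 cannot take them past $n^2$. For formulas, Khrapchenko's bound was eventually improved to a nearly cubic one. Is there a CNF of size $n$ which requires Frege refutations of size $n^{2+\Omega(1)}$? Random 3-CNFs are natural candidates, as Theorem 4 does not apply to them.

Like Khrapchenko's theorem, our result depends on the connectives. It says nothing about systems in which $\oplus$ or $\leftrightarrow$ is primitive. A bound of $n^{1+\Omega(1)}$ for refuting $O(n)$ short clauses in such a system would need a different measure than real degree.

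Finally, the exponential bound in Theorem 3 is for tree-like refutations. We would like to know whether general refutations whose lines have size $n^{2-\Omega(1)}$ must also have superpolynomially many lines.
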